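# Global convergence of approximate Newton policy gradient algorithms on random Markov decision processes and games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate Newton policy gradient algorithms are observed to solve sparse random Markov decision processes in a handful of iterations, even with discount near one and regularization near zero. The known guarantees degenerate in this regime, and in zero-sum games the same iteration can cycle. We prove global convergence on random instances with $n$ states, $q$ actions and $b\ge C_0\log q$ successors per action. With high probability, $O(\sqrt{\log n})+\log_2\log(1/\varepsilon)$ full Newton steps bring the policy within $\varepsilon$ of the solution. The bound does not depend on the discount factor or on the convex regularizer, which may be zero. It also holds for concurrent zero-sum stochastic games, so the Pollatschek–Avi-Itzhak algorithm converges on typical instances at every discount factor. A matching lower bound shows that the order $\sqrt{\log n}$ cannot be improved.

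## 1. Introduction

Let $(S,A,P,r,\gamma)$ be a Markov decision process (MDP) with $n$ states, $q$ actions and discount factor $0<\gamma<1$. Given a convex regularizer $h$, such as $\tau$ times an $f$-divergence from a prior, a policy $\pi$ has the value function
$$v_\pi=(I-\gamma P_\pi)^{-1}(r_\pi-h(\pi)).$$
Li, Gupta, Yu, Ying and Dhillon [13] showed that the Hessian of the policy objective is diagonal up to a remainder that vanishes at the optimum. Dropping the remainder gives their approximate Newton method. With unit step it reads
$$\pi_{k+1}(s)=\arg\max_{x}\Big\{\sum_a x_a\big(r_s^a+\gamma P^av_{\pi_k}(s)\big)-h(x)\Big\},\tag{1.1}$$
where $x$ ranges over distributions on $A$. For the Shannon entropy this is the natural policy gradient method with full step. For $h=0$ it is Howard's policy iteration [12].

The quadratic convergence theorem in [13] is local, but the experiments there show a global phenomenon. On a sparse random MDP with $\gamma=0.99$ and $\tau=10^{-3}$, four different regularizers reach tolerance $10^{-12}$ from the uniform policy in at most seven iterations. The count barely changes on much larger models. By contrast, the known global rate is $\gamma^k$ [9], and the known region of quadratic convergence has radius of order $(1-\gamma)\tau$ [14]. This paper asks whether, on typical instances, the iteration count is bounded independently of both the discount and the regularizer.

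The question is sharper for zero-sum stochastic games [23]. Replacing the maximum in (1.1) by a saddle point gives the regularized form of the Pollatschek–Avi-Itzhak algorithm [20]. Its values do not improve monotonically, and without regularization it is known to cycle on some games [24].

### 1.1. Contributions

We study the random model of the first experiment in [13] and its two-player version.

- We prove that the undamped method, started from the prior, converges with high probability for every discount factor and every convex regularizer, in MDPs and in concurrent zero-sum games (Theorem 3.1).
- For rewards with bounded density, the policy error after $\lceil\sqrt{2\log n/\log(b/3)}\rceil+j$ iterations is at most $n^{-2^j}$. The regularizer need not be smooth or strongly convex.
- Without regularization, about $\sqrt{2\log n/\log(1000b)}$ iterations are necessary for every $\gamma\ge1/2$ (Theorem 3.2). The uniform upper bound is therefore sharp up to a factor $1+O(1/\log b)$.

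### 1.2. Background and related work

The identification of policy iteration with Newton's method goes back to [20, 21]. Local quadratic convergence with regularization is proved in [5, 13, 14]. Howard's method and strategy iteration have worst-case bounds polynomial in the size and in $1/(1-\gamma)$ [10, 22, 25]. When $\gamma$ may approach one, Howard's method can take exponentially many iterations [8, 11, 26].

Perturbation alone does not remove long runs. Christ and Yannakakis [6] prove superpolynomial smoothed lower bounds under the total and average reward criteria. Polynomial smoothed bounds are known for deterministic games, using variants of policy iteration that raise the discount gradually [3, 15]. Fast convergence on random instances is a familiar empirical observation [22]. We know of no earlier sublogarithmic bound that is uniform in the discount, and of no earlier convergence theorem for the Pollatschek–Avi-Itzhak algorithm on sparse random games with large discount.

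The proofs adapt several existing ideas:

- recursions on random trees [1];
- action gaps [7] and isolation by random weights [19];
- Minty's parametrization of monotone maps [18];
- drift functions for Markov chains [16];
- predimension functions of sparse random graphs [4].

## 2. Approximate Newton method

### 2.1. The method for MDPs and games

Each state has a *type*. A type consists of a factorization $A=X\times Y$, closed convex functions $h_X,h_Y$ with values in $[0,\infty]$ on the probability simplices over $X$ and $Y$, and priors $\mu_X,\mu_Y$ at which these functions vanish. For a matrix $Q\in\mathbb R^{X\times Y}$ put
$$T(Q)=\max_x\min_y\{x^\top Qy-h_X(x)+h_Y(y)\},$$
where $x,y$ range over the points at which the regularizers are finite. The dependence on the type is suppressed.

If $(x,y)$ is a saddle point, we call $\pi=x\otimes y$ *greedy* for $Q$ and write $h(\pi)=h_X(x)-h_Y(y)$. Thus $T(Q)=\langle\pi,Q\rangle-h(\pi)$. The prior $\mu=\mu_X\otimes\mu_Y$ is greedy for $0$, and $T(0)=0$. An MDP has $|Y|=1$ at every state. A turn-based game has $|X|=1$ or $|Y|=1$ at every state.

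The method starts from $\pi_0=\mu$ and iterates
$$v_k=v_{\pi_k},\qquad Q_k(s)=\big(r_s^a+\gamma P^av_k(s)\big)_{a\in A},\qquad \pi_{k+1}(s)\text{ greedy for }Q_k(s).\tag{2.1}$$
Ties may be broken arbitrarily, and we set $Q_{-1}=0$. By contraction there is a unique pair with $v^*=T(Q^*)$ and $Q^*=r+\gamma Pv^*$. A *solution* $\pi^*$ is a policy greedy for $Q^*$, that is, an optimal policy or a stationary equilibrium.

We write $\operatorname{sp}$ for the maximum entry minus the minimum entry, $|\pi-\pi'|$ for the total variation distance at one state, and $\|\pi-\pi'\|$ for its maximum over states. For any policy $\nu$ with values in the distributions on $A$, put $G_\nu=(I-\gamma P_\nu)^{-1}$.

### 2.2. The Newton remainder

The *margin* $g(Q)$ is the largest $t\in[0,1]$ such that
$$t\,|\pi-\pi'|\le\operatorname{sp}(Q'-Q)$$
for every $Q'$, every $\pi$ greedy for $Q$ and every $\pi'$ greedy for $Q'$. In an unregularized MDP it is the action gap, truncated at one.

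Part (b) of the next lemma is a nonsmooth form of the vanishing remainder in [13]. The proof is in Section 4.1.

**Lemma 2.1.** *Let $\pi$ and $\pi'$ be greedy for $Q$ and $Q'$.*

*(a) $T(Q')-T(Q)=\langle\nu,Q'-Q\rangle$ for some distribution $\nu$ on $A$.*

*(b) $|T(Q')-\langle\pi,Q'\rangle+h(\pi)|\le|\pi-\pi'|\operatorname{sp}(Q'-Q)$.*

*(c) $|h(\pi)-h(\pi')|\le2|\pi-\pi'|(\operatorname{sp}Q+\operatorname{sp}Q')$.*

*(d) If $h_X,h_Y$ are $\tau$-strongly convex with $\tau\le1$, then $g(Q)\ge c_q\tau$.*

Small margins are rare even without strong convexity. The next lemma, proved in Section 4.2, is a quantitative relative of the almost everywhere differentiability of monotone maps [17].

**Lemma 2.2.** *For every type, every $t>0$ and every cube $B\subset\mathbb R^A$ of side $R\ge1$,*
$$\operatorname{vol}\{Q\in B:g(Q)<t\}\le C_qR^qt.$$

We use the following notation throughout:
$$e_k=v^*-v_k,\quad u_k=(I-\gamma P_{\pi_k})e_k,\quad \rho_k=T(Q_k)-v_k,$$
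$$\xi_k(s)=\operatorname{sp}(Q^*(s)-Q_k(s)),\quad g(s)=g(Q^*(s)).$$
Since $u_k=T(Q^*)-\langle\pi_k,Q^*\rangle+h(\pi_k)$, Lemma 2.1(b) gives the pointwise bound
$$|u_{k+1}|\le\xi_k\min\{1,\xi_k/g\}.\tag{2.2}$$
Lemma 2.1(a) gives policies $\nu,\nu'$ such that
$$e_k=G_\nu\rho_k,\qquad v^*=G_{\nu'}T(r).\tag{2.3}$$

### 2.3. The random model

Fix $q\ge2$, $b$ and $\kappa\in(0,1]$. The following data are independent.

- Each pair $(s,a)$ has $b$ outgoing edges with uniform random heads in $S$. Each edge carries transition probability $1/b$.
- Each reward vector $r_s\in[0,1]^A$ is drawn from a fixed density with finite norm $\varphi$ in $L^{1/(1-\kappa)}$. The case $\kappa=1$ means bounded density.
- Each state draws its type from a common finitely supported law.

The discount factor and the law of the types may depend on $n$ arbitrarily. *With high probability* (w.h.p.) means with probability tending to one as $n\to\infty$, uniformly over these two choices.

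This is a Garnet-type model [2]. In [13] the $b$ successors of each pair are distinct. That event has probability tending to $e^{-qb(b-1)/2}>0$, so all our results also hold conditionally on it. The rewards $r_s^a=U_s^aU_s$ used there have density at most $(\max_a r^a)^{1-q}$, and are covered with any $\kappa<1/q$.

## 3. Global convergence

The main theorem is proved in Section 4.6.

**Theorem 3.1.** *There is an absolute constant $C_0$ with the following property. Let $b\ge C_0\log q$ and*
$$K_n=\left\lceil\sqrt{\frac{2\log n}{\kappa\log(b/3)}}\right\rceil.$$
*With high probability the solution $\pi^*$ is unique, and every run of (2.1) satisfies the following, with $C=C(q,b,\kappa,\varphi)$.*

*(a) $\operatorname{sp}(v^*-v_k)\le e^{C(\log\log n)^2}(3/b)^k$ for all $k\ge0$.*

*(b) $\|\pi_{K_n+j}-\pi^*\|\le n^{-2^j}$ for all $j\ge0$.*

*(c) In an unregularized MDP or turn-based game, $\pi_{K_n}=\pi^*$.*

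*(d) If all regularizers are $\tau$-strongly convex with $\tau\le1$, then $\|\pi_k-\pi^*\|\le2^{-2^j}$ whenever $j\ge0$ and*
$$k\ge\frac{\log(1/\tau)}{\log(b/3)}+C(\log\log n)^2+j.$$

The order $\sqrt{\log n}$ has a simple source. A mistake at iteration $k$ has size about $b^{-k}$, and causes a new mistake at a predecessor with probability about $b^{-k}$. A chain of $k$ mistakes thus has probability about $b^{-k^2/2}$, and there are $n$ places where it can occur. The next theorem, proved in Section 4.7, shows that such chains do occur.

**Theorem 3.2.** *Consider the unregularized random MDP with $b\ge C_0\log q$, uniform rewards, uniform initial policy and any $\gamma\in[1/2,1)$. Break ties in a fixed order. With high probability, $\pi_k\ne\pi^*$ for all $k\le\sqrt{2\log n/\log(1000b)}$.*

The upper bound rests on three auxiliary results. Put
$$N=\log n,\qquad D=N^3,\qquad\lambda=1.1/b,\qquad Mf(s)=\max_aP^af(s).$$
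The operator $M$ is monotone, subadditive and positively homogeneous. The symbol $\Gamma$ denotes a quantity $\exp(O(\log^2N))$ that may change between occurrences but does not depend on $k$. Constants never depend on $\gamma$ or the types. From now on $b\ge C_0\log q$ and $n$ is large.

The first result replaces the horizon $1/(1-\gamma)$ by $D$.

**Lemma 3.3.** *With high probability, $\operatorname{sp}(G_\nu f)\le D\|f\|_\infty$ for all $\nu$, $\gamma$ and $f$, and at least $cn$ states are reachable from every state.*

By (2.3), it follows that $\operatorname{sp}v^*\le D$. Splitting $G_\nu f=\sum_{\ell<L}(\gamma P_\nu)^\ell f+G_\nu(\gamma P_\nu)^Lf$ also gives
$$\operatorname{sp}_a\big(P^aG_\nu f(s)\big)\le2\sum_{\ell=1}^LM^\ell|f|(s)+D\big\|M^L|f|\big\|_\infty.\tag{3.1}$$
Suppose that $|f|\le V\le n\sigma$ and $MV\le\lambda V+\sigma$. Then $M^\ell V\le\lambda^{\ell-1}MV+2\sigma$ and $M^\ell V\le\lambda^\ell V+2\sigma$. Taking $L=\lceil N\rceil$ in (3.1) yields
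$$\operatorname{sp}_a(P^aG_\nu f)\le2.1\,MV+4D\sigma.\tag{3.2}$$

The second result shows that, after a few iterations, the residual is dominated by such a function with very small $\sigma$. The residual can still be large at individual states.

**Proposition 3.4.** *There is $k_1=O(\log N)$ such that, for every fixed $C_2$, w.h.p. there is a function $V_1$ with*
$$|\rho_{k_1}|\le V_1\le\Gamma,\qquad MV_1\le\lambda V_1+N^{-C_2}.$$
*Moreover, $\operatorname{sp}v_k\le\Gamma$ for $k\le k_1$.*

The third result controls all clusters of small margins with a single function.

**Proposition 3.5.** *For every $\epsilon\in(0,1/4]$ there are constants $C_1$ and $\omega\in(0,1/2]$ such that w.h.p. there are functions $1\le W\le V_2\le n^{(1+\epsilon)\omega}$ with*
$$MV_2\le\lambda W+2,\qquad W\le(N^{C_1}g)^{\kappa\omega}V_2.$$

## 4. Proofs

### 4.1. Proof of Lemma 2.1

Let $\pi=x\otimes y$, $\pi'=x'\otimes y'$ and $Z=Q'-Q$. Evaluating both games at $(x,y')$ and at $(x',y)$ gives
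$$x^\top Zy'\le T(Q')-T(Q)\le x'^\top Zy.\tag{4.1}$$
This proves (a).

Subtract $x^\top Zy$ throughout. The middle term becomes the expression in (b). Both outer terms have absolute value at most $|\pi-\pi'|\operatorname{sp}Z$, since taking marginals does not increase total variation. This proves (b). Substituting $T(Q')=\langle\pi',Q'\rangle-h(\pi')$ gives (c).

Under strong convexity, each inequality in (4.1) holds with slack $\frac\tau2\|(x,y)-(x',y')\|_2^2$. Hence $c_q\tau|\pi-\pi'|^2\le|\pi-\pi'|\operatorname{sp}Z$, which proves (d). ∎

### 4.2. Proof of Lemma 2.2

**Step 1: reduce to a monotone map.** Let $m=|X|+|Y|$ and $t'=mt$. We may assume $t'\le1$. Fix $Q$. For $z=(\alpha,\beta)\in\mathbb R^m$ put $Q[z]_{ij}=Q_{ij}+\alpha_i-\beta_j$, and let $\Psi(z)$ be the set of saddle points of $Q[z]$. By (4.1),
$$\langle\zeta'-\zeta,z'-z\rangle\ge0\qquad\text{for }\zeta\in\Psi(z),\ \zeta'\in\Psi(z').$$

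A saddle point $\zeta'=(x',y')$ of $Q[z]+Z$ belongs to $\Psi(z')$ for $z'=z+(Zy',-Z^\top x')$, because each player's best-response problem is the same up to a constant. Normalizing $\min Z=0$ gives $\|z'-z\|_2\le\sqrt m\operatorname{sp}Z$. Also $|\pi-\pi'|\le\sqrt m\|\zeta-\zeta'\|_2$. Thus $g(Q[z])<t$ implies that there are $\zeta\in\Psi(z)$, $z'$ and $\zeta'\in\Psi(z')$ with
$$\|z-z'\|_2<t'\|\zeta-\zeta'\|_2.\tag{4.2}$$
Call such a point $z$ *bad*.

**Step 2: bad points lose volume.** For $w=z+t'\zeta$ and $w'=z'+t'\zeta'$, monotonicity gives
$$\|w-w'\|_2^2\ge\|z-z'\|_2^2+t'^2\|\zeta-\zeta'\|_2^2.$$
So $J:w\mapsto z$ is well defined and 1-Lipschitz on its domain, and it does not increase outer volume.

Under (4.2), the distance $d=\|w-w'\|_2$ satisfies $0<d\le4t'$ and $\|z-z'\|_2\le d/\sqrt2$. The open balls of radius $d/2$ around $w$ and $w'$ are disjoint. Their images lie in the balls of the same radius around $z$ and $z'$, whose intersection contains a ball of radius $d/8$. Hence $J$ loses volume at least $cd^m$ on $B(w,2d)$.

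Apply the Vitali covering lemma to the balls $B(w,2d)$ obtained from bad points $z\in[0,1]^m$. It gives disjoint balls $B(w_i,2d_i)$ whose fivefold dilations cover all the points $w$. They lie in the cube $[-10t',1+10t']^m$, whose image under $J$ contains $[0,1]^m$. Therefore
$$c\sum_id_i^m\le(1+20t')^m-1\le Ct.$$
The bad points lie in the images of the dilated balls, so they have volume at most $Ct$.

Finally, integrate this bound over $Q$ in the cube $B$ enlarged by one in every direction. Fubini's theorem and translation invariance give the lemma. ∎

### 4.3. Proof of Lemma 3.3

Let $c_0=e^{-10}$ and $c=c_0/8$.

**Step 1: most states sample every set correctly.** Call $s$ *exceptional* for $U\subset S$ if $|P^a1_U(s)-|U|/n|>1/4$ for some $a$. By Hoeffding's inequality this has probability at most $2qe^{-b/8}$, independently over $s$. The probability that some $U$ has at least $cn$ exceptional states is at most $4^n(2qe^{-b/8})^{cn}$. This tends to zero if $C_0$ is large.

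**Step 2: every policy spreads.** Set $n_0=1$ and
$$\ell_t=\log\frac{n}{2bn_t},\qquad m_t=\lceil4bn_t/\ell_t\rceil,\qquad n_{t+1}=\min\{bn_t-m_t,\lfloor c_0n/b\rfloor\}.$$
Once the cap is reached, take one last step without the cap, and call its index $t_*$. We have $\ell_t\ge9$ and $m_t\le bn_t/2$. Hence $t_*\le N$, $n_{t_*}\ge2cn$ and $\sum_{i\le t}n_i\le3n_t$.

Except at the capped step, $\ell_t$ decreases by at least $\log(b/2)$ per step. Therefore
$$b^{t_*}/n_{t_*}\le b\exp\Big(2\sum_t\frac{m_t}{bn_t}\Big)\le CN^{8/\log(b/2)}\le N.$$

Fix a starting state and a string of actions, assigned to states in their order of discovery. Given a layer of $n_t$ states, reveal the $bn_t$ edges of their assigned actions. Keep as the next layer the first $n_{t+1}$ distinct heads that were not kept earlier.

Step $t$ fails only if at least $m_t+1$ edges hit a state kept earlier or already hit in this step. There are at most $2bn_t$ such states. A union bound over the starting state, the $q^{3n_t}$ relevant strings and the colliding edges bounds the failure probability by
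$$n\,e^{2bn_t}e^{-(m_t+1)\ell_t}.$$
If $bn_t\ge N$, this is at most $1/n$. Otherwise $(m_t+1)\ell_t\ge m_t\ell_t/2+3\ell_t/2\ge2bn_t+1.4N$, and it is at most $n^{-0.4}$.

So w.h.p. no step fails. From every state, every deterministic time-dependent policy then reaches at least $2cn$ states at time $t_*$, each with probability at least $b^{-t_*}\ge1/(Nn)$.

**Step 3: conclude.** For any $U$, such a policy is at a nonexceptional state at time $t_*$ with probability at least $c/N$. By backward induction the same holds for randomized policies. Thus $P_\nu^{t_*+1}1_U\ge c/(4N)$ whenever $|U|\ge n/2$.

Applying this to $U$ or its complement shows that any two rows of $P_\nu^{t_*+1}$ have total variation distance at most $1-c/(4N)$. This matrix therefore contracts spans by that factor, and
$$\operatorname{sp}(G_\nu f)\le\sum_{\ell\ge0}\operatorname{sp}(P_\nu^\ell f)\le CN^2\|f\|_\infty.\qquad∎$$

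### 4.4. Proof of Proposition 3.4

Consider the infinite rooted tree in which every node has $b$ children for each action, with independent rewards and types. A function or event on this tree is *local* if it depends only on the first $N^{2/3}$ levels. We evaluate it at a state $s$ by unfolding the finite graph from $s$. Expectations, probabilities and $L^p$ norms of local objects always refer to the tree.

**Step 1: count local events.** Let $E$ be a local event with $\mathbb P(E)\le(qb)^{-L}$, where $L\le N^{2/3}$. We claim that, with probability at least $1-n^{-1/2}$,
$$\|M^L1_E\|_\infty\le N^2b^{-L}\quad\text{on }S.\tag{4.3}$$

Let $S_\ell$ be the largest number of walks of length $\ell$ from one state that end in $E$. Explore breadth first from $s$ to depth $2N^{2/3}$. This reveals $n^{o(1)}$ edges. Call an edge a *collision* if its head was seen before. Two or more collisions have probability at most $n^{-2+o(1)}$.

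Attaching an independent tree at each collision produces an exact copy of the random tree to this depth. In the copy, the number of nodes at depth $\ell\le L$ satisfying $E$ is binomial with mean at most one. It exceeds $3N$ with probability $O(n^{-3})$.

Exclude these events for all $s$ and $\ell$. The unfolding from $s$ then differs from the copy below at most one edge. If that edge ends at depth $j\le\ell$, walks through it contribute at most $S_{\ell-j}$. If it ends deeper, it affects only one node at depth $\ell$. Hence $S_\ell\le3N+\max\{1,S_0,\dots,S_{\ell-1}\}$, and $S_L\le N^2$. This proves (4.3).

We will apply (4.3) to $O(\log^2N)$ deterministically specified events. We assume that it holds for all of them, and that the conclusion of Lemma 3.3 holds.

**Step 2: analyze a reference iteration on the tree.** Put
$$\chi_0=\frac{\log b}{2\log(qb)},\qquad\chi=\frac{\kappa\chi_0}{4},\qquad k_1=\Big\lfloor\frac{\log N}{4\log(1/\chi)}\Big\rfloor-1,\qquad L_0=\lceil\sqrt N\rceil.$$
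Start from $\tilde\pi_0=\mu$ and $\tilde Q_{-1}=0$. With $\tilde P_k=P_{\tilde\pi_k}$ and $\tilde r_k=r_{\tilde\pi_k}-h(\tilde\pi_k)$, define
$$\tilde v_k=\sum_{\ell<L_0}(\gamma\tilde P_k)^\ell\tilde r_k,\qquad z_k=(\gamma\tilde P_k)^{L_0}\tilde r_k,\qquad\tilde Q_k=r+\gamma P\tilde v_k.$$
Let $\tilde\pi_{k+1}$ be a fixed Borel choice of greedy policy for $\tilde Q_k$. Also put
$$\tilde\rho_k=T(\tilde Q_k)-\langle\tilde\pi_k,\tilde Q_k\rangle+h(\tilde\pi_k),\qquad\tilde\xi_k=\operatorname{sp}(\tilde Q_{k+1}-\tilde Q_k).$$

For $k\le k_1+1$ these functions have depth $O(\sqrt N\log N)$. Lemma 2.1(c) gives $|h(\tilde\pi_k)|\le2\operatorname{sp}\tilde Q_{k-1}$, so by induction they are bounded by $(CL_0)^{k+2}\le\Gamma$. The same induction on the finite graph gives $\operatorname{sp}v_k\le(CD)^{k+1}\le\Gamma$.

We will show that
$$\|\tilde\rho_{k_1}\|_p\le N^{-C}\qquad\text{for all fixed }p,C\text{ and large }n.\tag{4.4}$$

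*A contracting norm.* Write $\bar f=f-\mathbb Ef$, $\operatorname{dev}f=\max_a|P^a\bar f|$ and $p_0=3\log q$. The values of $f$ at the children of the root are independent. For $p\in[p_0,2p_0]$, symmetrization and Khintchine's inequality give
$$\|\operatorname{dev}f\|_p\le2q^{1/p}\sqrt{p/b}\,\|\bar f\|_p\le\|\bar f\|_p/100.$$
For higher moments, use that an average of nonnegative numbers $y_1,\dots,y_b$ is at most $b^{-1}\max_iy_i+\max_{i\ne j}\sqrt{y_iy_j}$. For $p\ge p_0$ this gives
$$\|\operatorname{dev}f\|_{2p}\le\frac{(qb)^{1/(2p)}}{b}\|\bar f\|_{2p}+qb^2\|\bar f\|_p\le\frac{\|\bar f\|_{2p}}{100}+qb^2\|\bar f\|_p.$$
Given a real $p\ge p_0$, write $p=2^Jp'$ with $p'\in[p_0,2p_0)$, and define
$$\|f\|_*=\sum_{j=0}^J(100qb^2)^{-j}\|f\|_{2^jp'},\qquad[f]=\|\bar f\|_*.$$
The norm $\|\cdot\|_*$ is equivalent to the $L^p$ norm, and $\|\operatorname{dev}f\|_*\le[f]/50$. Since $[f]\le2\|f-c\|_*$ for every constant $c$, we get $[P_\nu f]\le[f]/25$ for every policy $\nu$ on the tree. In particular $[z_k]\le e^{-2L_0}$.

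*Linear convergence.* The definitions give
$$(I-\gamma\tilde P_{k+1})(\tilde v_{k+1}-\tilde v_k)=\tilde\rho_k+z_k-z_{k+1}.$$
Since $\tilde\xi_k\le2\operatorname{dev}(\tilde v_{k+1}-\tilde v_k)$, we obtain the first of the following inequalities. The second is Lemma 2.1(b).
$$\|\tilde\xi_k\|_*\le\|\tilde\rho_k\|_*/12+e^{-L_0},\qquad|\tilde\rho_{k+1}|\le\tilde\xi_k\min\{1,\tilde\xi_k/g(\tilde Q_k)\}.\tag{4.5}$$
Initially $|\tilde\rho_0|\le1+2\operatorname{dev}\tilde v_0$ and $[\tilde v_0]\le C_p$. Hence $\mathbb E|\tilde\rho_k|^p\le C_p2^{-pk}$ for $k\le k_1$ and every $p\ge p_0$.

*Superlinear convergence.* Condition on everything except the reward at the root. Then $\tilde\xi_k$ is fixed, and $\tilde Q_k$ is a translate of that reward. By Lemma 2.2 and Hölder's inequality, the conditional probability satisfies
$$\mathbb P(g(\tilde Q_k)<t)\le Ct^\kappa.\tag{4.6}$$
Since $p\ge2$, the conditional $p$th moment of the minimum in (4.5) is at most $C\tilde\xi_k^\kappa$. Therefore
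$$\mathbb E|\tilde\rho_{k+1}|^p\le C\,\mathbb E\tilde\xi_k^{p+\kappa}\le C_p\big(\mathbb E|\tilde\rho_k|^{p+\kappa}+e^{-L_0}\big).$$
Iterating a fixed number $j$ of times gives
$$\mathbb E|\tilde\rho_{k_1}|^p\le C_{p,j}\big(2^{-(p+j\kappa)(k_1-j)}+e^{-L_0}\big).$$
As $j$ is arbitrary and $k_1\ge c\log N$, this proves (4.4).

**Step 3: compare the two iterations.** Call a function on $S$ *$\eta$-small* if its absolute value is at most $\eta$ outside a local event of probability at most $\eta$. Put $\eta_k=\exp(-\chi^k\sqrt N)$. For $k\le k_1+1$ we have $\eta_k\le\exp(-N^{1/4})$, so $\Gamma=\eta_k^{-o(1)}$.

We prove by induction that $\delta_k=|\pi_k-\tilde\pi_k|$ is $\eta_k$-small. Initially $\delta_0=0$. Assume the claim for some $k\le k_1$, and write $\eta=\eta_k$. On $S$ we have
$$(I-\gamma P_{\pi_k})(v_k-\tilde v_k)=z_k+\langle\pi_k-\tilde\pi_k,\tilde Q_k\rangle-h(\pi_k)+h(\tilde\pi_k).$$
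By Markov's inequality, $z_k-\mathbb Ez_k$ is $\eta$-small. By Lemma 2.1(c), the remaining terms are at most $\Gamma\delta_k$ in absolute value. So the right side is a constant plus a function $f$ with $|f|\le\Gamma(\eta+1_E)$, where $E$ is local and $\mathbb P(E)\le2\eta$.

Let $L$ be the largest integer with $(qb)^{L+1}\le\eta^{-1/2}$. Let $E^+$ be the event that $E$ occurs at some node within depth $L$. Then $\mathbb P(E^+)\le2\eta^{1/2}$. Outside $E^+$, (3.1) and (4.3) give
$$\operatorname{sp}(Q_k-\tilde Q_k)\le\Gamma(\eta+b^{-L})\le\eta^{2\chi_0/3}.$$
If also $g(\tilde Q_k)\ge\eta^{\chi_0/3}$, then $\delta_{k+1}\le\eta^{\chi_0/3}$. By (4.6), the excluded events have total probability at most $\eta^\chi$.

Thus both $\operatorname{sp}(Q_k-\tilde Q_k)$ and $\delta_{k+1}$ are $\eta_{k+1}$-small. Each step adds $O(\sqrt N)$ to the depth, so all events remain local.

**Step 4: construct $V_1$.** By Lemma 2.1(a) and (c),
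$$|\rho_{k_1}-\tilde\rho_{k_1}|\le\operatorname{sp}(Q_{k_1}-\tilde Q_{k_1})+\Gamma\delta_{k_1}.$$
Step 3 and (4.4) therefore give a local function $F$ with $|\rho_{k_1}|\le F\le\Gamma$ and $\|F\|_p\le N^{-C}$ for all fixed $p,C$.

Choose $p$ with $2^p\ge(qb)^8$, and now put $\eta=N^{-C_2-3}$. The event $E_j=\{F>2^j\eta\}$ has probability at most $(qb)^{-8j}$. It is empty unless $j=O(\log^2N)$. Define
$$U_j=\sum_{\ell=0}^{8j}\lambda^{-\ell}M^\ell1_{E_j},\qquad V_1=\eta+\sum_{j\ge0}2^j\eta\,U_j.$$
Then $F\le V_1\le\Gamma$. By (4.3) and $1.1^8>2$,
$$MU_j\le\lambda U_j+\lambda^{-8j}N^2b^{-8j}\le\lambda U_j+N^22^{-j}.$$
Summing over $j$ gives $MV_1\le\lambda V_1+N^3\eta$. ∎

### 4.5. Proof of Proposition 3.5

**Step 1: bound the joint law of the margins.** Condition on the types and on a graph satisfying Lemma 3.3. We claim that, for a suitable $C_1$, every $U\subset S$ and all $t_s>0$,
$$\mathbb P\big(g(s)<t_s\text{ for all }s\in U\big)\le\prod_{s\in U}N^{-1}(N^{C_1}t_s)^\kappa.\tag{4.7}$$

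Fix the rewards outside $U$, and let $m=q|U|$. For $y\in\mathbb R^{U\times A}$, let $v(y)$ equal $T(y_s)$ on $U$ and solve the Bellman equation outside $U$. Put
$$\mathcal R(y)=y-\gamma Pv(y)|_U.$$
If $Q^*|_U=y$, then $r|_U=\mathcal R(y)$. The map $y\mapsto\gamma Pv(y)|_U$ is order preserving and nonexpansive in the maximum norm. So almost everywhere $\mathcal R'=I-B$, with $B$ nonnegative and substochastic.

Add all other columns of $I-B$ to the first, and expand along that column. It equals $(I-B)\mathbf1\ge0$, and every cofactor is at most $2^m$ in absolute value. Hence
$$|\det\mathcal R'|\le2^m\,\mathbf1^\top\mathcal R'\mathbf1.\tag{4.8}$$

Let $E$ be the set of $y$ with $\operatorname{sp}y\le D+1$, $\mathcal R(y)\in[0,1]^m$, and $g(y_s)<t_s$ for all $s\in U$. The event in (4.7) implies $r|_U\in\mathcal R(E)$.

Write $y=y^\circ+c\mathbf1$, where the first coordinate of $y^\circ$ is zero. The function $c\mapsto\mathbf1^\top\mathcal R(y)$ is nondecreasing and lies in $[0,m]$ on $E$. Margins and spans do not depend on $c$. The area formula and (4.8) give
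$$\operatorname{vol}\mathcal R(E)\le m2^m\operatorname{vol}_{m-1}\{y^\circ:\operatorname{sp}y^\circ\le D+1,\ g(y^\circ_s)<t_s\text{ for all }s\in U\}.$$
Thicken the last set by $[0,1]\mathbf1$ and apply Lemma 2.2 at each state. Its volume is at most $\prod_{s\in U}CD^qt_s$. By Hölder's inequality, the probability in (4.7) is at most $\varphi^{|U|}(\operatorname{vol}\mathcal R(E))^\kappa$. This proves (4.7).

**Step 2: bound the weight of small subgraphs.** Put
$$w(s)=\kappa\log_+\frac1{N^{C_1}g(s)},\qquad w(U)=\sum_{s\in U}w(s).$$
By (4.7), for all $y_s\ge0$, the probability that $w(s)>y_s$ for every $s\in U$ is at most $\prod_s(e^{-y_s}/N)$. Write $e^{\theta w}=1+\int_0^\infty\theta e^{\theta y}1_{w>y}\,dy$ and expand the product over $U$. For fixed $\theta\in(0,1)$ this gives
$$\mathbb Ee^{\theta w(U)}\le\Big(1+\frac{\theta}{(1-\theta)N}\Big)^{|U|}.\tag{4.9}$$

Let $\Lambda=(1+\epsilon)N$. For a subgraph $H$ with vertex set $U$, $v$ vertices and $e$ edges, define
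$$f(H)=w(U)-C_3e+\Lambda(e-v).$$
We claim that, for a large constant $C_3$, w.h.p.
$$f(H)\le-e\quad\text{for all subgraphs with }e\le N^2.\tag{4.10}$$

By additivity it suffices to consider connected $H$. The expected number of subgraphs with given $v,e$ is at most
$$\binom nv2^{qbv}(v/n)^e\le C^v(v/n)^{e-v}.$$
A violation of (4.10) means $w(U)>(C_3-1)e+\Lambda(v-e)$. We bound the expected number of violations using (4.9) and Markov's inequality.

- If $e=v-1$, take $\theta=1/(1+\epsilon/2)$. The bound is $(2C)^vn^{1-\theta(1+\epsilon)}e^{-\theta(C_3-1)(v-1)}$.
- If $e=v$, apply Markov's inequality to $e^{w(U)/2}-1$. The bound is $O(1/N)(2C)^ve^{-(C_3-1)v/2}$.
- If $e>v$, take $\theta=1/2$. The bound is $(2C)^v\big(vn^{-(1-\epsilon)/2}\big)^{e-v}e^{-(C_3-1)v/2}$.

For large $C_3$ these bounds sum to $o(1)$, which proves (4.10).

**Step 3: construct a potential.** Let $\Phi(s)$ be the maximum of $\Lambda+f(H)$ over subgraphs with at most $N^2$ edges that contain $s$ and have no edge entering $s$. Then $w(s)\le\Phi(s)\le\Lambda$. By (4.10), a maximizer has at most $\Lambda$ edges.

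Let $t_1,\dots,t_b$ be the successors of a pair $(s,a)$. We claim that
$$\Phi(s)\ge w(s)+\sum_{i=1}^b(\Phi(t_i)-C_3)_+.\tag{4.11}$$

For each $i$ with $\Phi(t_i)>C_3$, take a maximizer $H_i$ for $t_i$. It does not contain $s$. Otherwise, adding the edge $s\to t_i$ would give a subgraph with $f=\Phi(t_i)-C_3>0$, contradicting (4.10).

We have $f(H\cup H')=f(H)+f(H')-f(H\cap H')$, and (4.10) gives $f(H\cap H')\le0$. Therefore $f(\bigcup H_i)\ge\sum f(H_i)$. Now add $s$ and the edges $s\to t_i$ for these indices. The resulting subgraph is admissible for $s$. The vertex contributes $w(s)-\Lambda$ and each edge contributes $\Lambda-C_3$, which proves (4.11).

**Step 4: exponentiate.** Choose $\omega\le1/2$ with $e^{\omega C_3}\le1.1$. Put $V_2=e^{\omega\Phi}$ and $W=e^{\omega(\Phi-w)}$. For nonnegative $y_i$ we have $\sum_ie^{y_i}\le b-1+e^{\sum_iy_i}$. Hence (4.11) gives
$$P^aV_2(s)\le\frac{1.1}b\big(b-1+W(s)\big)\le\lambda W(s)+2.$$
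The other assertions follow from $0\le w\le\Phi\le\Lambda$ and the definition of $w$. ∎

### 4.6. Proof of Theorem 3.1

Choose $\epsilon\in(0,1/4]$ with
$$\frac{1+3\epsilon}{\log(b/2.5)}<\frac1{\log(b/3)}.$$
Proposition 3.5 gives $g\ge n^{-2/\kappa}$ at every state, so $\pi^*$ is unique. For every $y\ge0$ it also gives
$$W\min\{1,y/g\}\le(N^{C_1}y)^{\kappa\omega}V_2.\tag{4.12}$$

**Step 1: prove global linear convergence.** Take $\sigma=N^{-C_2}$, with $C_2$ so large that $N^4(N^{C_1+4}\sigma)^{\kappa\omega}\le1/b$. Let $V=V_1+\sigma V_2$. Then $MV\le\lambda V+3\sigma$ and $V\le n\sigma$.

Suppose that $e_k=G_\nu f$ with $|f|\le\alpha V$ and $\alpha\le1$. By (3.2),
$$\xi_k\le\alpha(2.31V/b+13D\sigma).$$
At a state where $13D\sigma\le0.19V/b$, (2.2) gives $|u_{k+1}|\le2.5\alpha V/b$. At every other state, $\xi_k\le\alpha N^4\sigma$. There (2.2), (4.12) and $W\ge1$ give
$$|u_{k+1}|\le\alpha N^4(N^{C_1+4}\sigma)^{\kappa\omega}\sigma V_2\le\alpha V/b.\tag{4.13}$$

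To turn this contraction into a good uniform bound, we need a weight that is at most $\Gamma$. We obtain one by making $V_2$ grow linearly in $\Phi$ once it is large. Let $\psi:[0,\infty)\to[1,\infty)$ equal $e^{\omega y}$ until it reaches the value $N^5$, and follow its tangent line afterwards. Then $\psi$ is convex and increasing, $\psi(0)=1$, and $\psi'\le\omega\psi$. Put $\hat V_2=\psi(\Phi)$. By convexity and (4.11),
$$P^a\hat V_2(s)\le\frac{1.1}b\sum_i\psi\big((\Phi(t_i)-C_3)_+\big)\le\lambda\hat V_2(s)+2.$$

Redefine $V=V_1+\sigma\hat V_2$. The drift inequality is unchanged, and now $V\le\Gamma$ because $\Phi\le\Lambda$. The bound $|u_{k+1}|\le\alpha V/b$ in (4.13) still holds where $\hat V_2=V_2$. Elsewhere $\hat V_2\ge N^5$, and it follows directly from $|u_{k+1}|\le\alpha N^4\sigma$. Thus $|u_{k+1}|\le2.5\alpha V/b$ at every state.

By (2.3) and Proposition 3.4, the hypothesis on $e_k$ holds at $k=k_1$ with $\alpha=1$. Since $e_{k+1}=G_{\pi_{k+1}}u_{k+1}$, induction and Lemma 3.3 give
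$$\|\xi_k\|_\infty\le\operatorname{sp}e_k\le\Gamma(2.5/b)^k\tag{4.14}$$
for $k\ge k_1$. For $k<k_1$ the same bound follows from $\operatorname{sp}v_k\le\Gamma$. This proves (a).

**Step 2: prove superlinear convergence.** Let $\beta_k=\|u_k/V_2\|_\infty$. By (3.2),
$$\xi_k\le\beta_k(2.1MV_2+8D)\le N^4\beta_kW.$$
Hence (2.2) and (4.12) give
$$\beta_{k+1}\le N^4\big(N^{C_1}\|\xi_k\|_\infty\big)^{\kappa\omega}\beta_k.\tag{4.15}$$
We have $\beta_1\le\Gamma$. Inserting (4.14), we obtain for $1\le k\le K_n$
$$\log\beta_k\le-\frac{\kappa\omega k^2}2\log(b/2.5)+o(N).$$
Put $k_2=\big\lceil\sqrt{2(1+3\epsilon)N/(\kappa\log(b/2.5))}\big\rceil$. For $k_2\le k\le K_n$ it follows that
$$\|\xi_k\|_\infty\le D\beta_kn^{(1+\epsilon)\omega}\le n^{-\epsilon\omega}.$$
In this range, (4.15) shows that $\beta_k$ decreases by a fixed power of $n$ at every step. By the choice of $\epsilon$, $K_n-k_2\to\infty$. Hence $a_k:=Dn^{2/\kappa}\|\xi_k\|_\infty$ is at most $1/n$ at $k=K_n-1$.

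**Step 3: prove quadratic convergence.** Lemma 3.3, (2.2) and the definition of the margin give
$$a_{k+1}\le a_k^2,\qquad\|\pi_{k+1}-\pi^*\|\le a_k.$$
This proves (b).

In the setting of (c), each greedy set is a face of a simplex, and the unique $\pi^*(s)$ is a vertex. Every policy greedy for $Q_{K_n-1}(s)$ is within $1/n$ of that vertex. So the greedy face consists of that vertex alone.

For (d), use Lemma 2.1(d) and repeat the argument with $a_k=D\|\xi_k\|_\infty/(c_q\tau)$. By (a), this quantity is at most $1/2$ after $\log(1/\tau)/\log(b/3)+O(\log^2N)$ iterations. ∎

### 4.7. Proof of Theorem 3.2

Let $K=\lfloor\sqrt{2N/\log(1000b)}\rfloor$ and $y_k=(16b)^{-k}/(100q)$.

**Step 1: isolate fresh states.** Explore the set $R$ of states reachable from state 1, and reveal their rewards. Since $R$ is closed, this determines $v^*$ and every $v_k$ on $R$. The edges and rewards of the other states keep their original independent laws.

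With high probability the following hold, and they depend only on the revealed data:

- $|R|\ge cn$, by Lemma 3.3.
- $|S\setminus R|\ge cn$ for a smaller constant $c$, because $(e^{-qb}+o(1))n$ states have no incoming edge.
- On $R$, $\operatorname{sp}v^*\le D$ and $\operatorname{sp}e_k\le\Gamma(3/b)^k$ for all $k$, by Theorem 3.1(a).

Divide $S\setminus R$ into layers $Z_0,\dots,Z_K$, each of size at least $n/N$.

By the pigeonhole principle there is $B\subset R$, of size at least $n/\Gamma$, on which $v^*$ is within $1/100$ of one of its values $\bar v$. Note that $(1-\gamma)\bar v\in[0,1]$. For each $k$ there is also $B_k\subset B$, of size at least $n/\Gamma$, on which $v_k$ has span at most $1/100$.

Draw $2b-1$ independent uniform states from $B_k$. Let $Y$ be the sum of $e_k$ over the first $b$, minus its sum over the other $b-1$. The range of $Y$ has length at most $\Gamma(3/b)^k$. Hence there is a number $m_k$ with
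$$\mathbb P(|Y-m_k|\le y_k/2)\ge48^{-k}/\Gamma.\tag{4.16}$$

Put $F_{-1}=\emptyset$. Let $F_k$ be the set of $s\in Z_k$ whose successors all lie in $R\cup F_{k-1}$ and which satisfy
$$|v^*(s)-\bar v|\le2,\qquad|e_k(s)-m_k|\ge y_k,\qquad\pi_k(s)\text{ is not optimal}.$$
We reveal the layers in order. Given the earlier data, membership in $F_k$ is independent over $s\in Z_k$.

**Step 2: start the chains.** Let $s\in Z_0$ have all its successors in $B$, with $r_s^1\ge1/2$ and all other rewards at most $1/10$. This has probability at least $1/\Gamma$. Action 1 is then uniquely optimal, and $|v^*(s)-\bar v|\le2$.

The error $e_0(s)$ is affine in $r_s^2$ with slope $-1/q$. So at least four fifths of the allowed values of $r_s^2$ put $s$ in $F_0$.

**Step 3: extend the chains.** Let $s\in Z_{k+1}$. Require that the first successor of action 1 lie in $F_k$, and that all other successors of $s$ lie in $B_k$. Require also the event in (4.16), with $Y$ formed from the $b$ successors of action 2 and the other $b-1$ successors of action 1. This has probability at least $(|F_k|/n)48^{-k}/\Gamma$, and it implies
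$$\gamma|P^1e_k(s)-P^2e_k(s)|\ge\frac{y_k}{4b}=4y_{k+1}.$$

Among actions 1 and 2, let $a^+$ have the larger value of $P^ae_k(s)$, and let $a^-$ be the other. All numbers $\gamma P^av^*(s)$ are within $1/50$ of $\gamma\bar v$. Require $r_s^a\le1/10$ for $a\ge3$, $r_s^{a^-}\in[1/2,3/5]$, and
$$\Delta:=Q^*(s,a^+)-Q^*(s,a^-)\in(0,4y_{k+1}).$$
The last condition restricts $r_s^{a^+}$ to an interval of length $4y_{k+1}$ inside $[0.4,0.7]$.

Action 2 beats every action $a\ge3$ under both $Q^*$ and $Q_k$. Hence $a^+$ is optimal, whereas $\pi_{k+1}$ chooses $a^-$. Moreover, $|v^*(s)-\bar v|\le2$ and
$$e_{k+1}(s)=\Delta+\gamma P^{a^-}e_{k+1}(s).$$
The last term does not depend on $r_s$, because $s$ is not reachable from its successors. So at least half of the allowed values of $\Delta$ give $|e_{k+1}(s)-m_{k+1}|\ge y_{k+1}$. Thus $s\in F_{k+1}$ with probability at least $(|F_k|/n)(768b)^{-k}/\Gamma$.

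**Step 4: count.** Apply Chernoff's bound layer by layer. With high probability, for all $k\le K$,
$$|F_k|\ge n\,\Gamma^{-k-1}(768b)^{-k^2/2}\ge n^{1-\log(768b)/\log(1000b)-o(1)}.$$
Each conditional mean is at least a fixed positive power of $n$, so the failure probabilities sum to $o(1)$. Every $F_k$ is therefore nonempty. ∎

## 5. Conclusion and Discussion

On sparse random models, the approximate Newton method converges globally without damping or line search, and its iteration count is bounded independently of the discount factor and the regularizer. The proof combines the vanishing Newton remainder with averaging over successors. It does not use monotone improvement, which is why it also applies to zero-sum games.

The results are asymptotic in $n$, and the constant $C_0$ from the proof is large. They establish the behavior reported in [13] for that family of models, but do not certify the particular parameters used there. We do not know whether the condition $b\ge C_0\log q$ can be removed. General-sum games would need a different argument, because one player's policy change has a first-order effect on the other players' values.
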